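# Sharpness Accelerates Spectral Descent with Weight Decay for Non-smooth Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, He and Li proved an $O(T^{-1/2})$ rate for spectral descent with weight decay on sharp non-smooth problems, and argued that weight decay cancels the benefit of sharpness. Their theorems use an optimally selected nearby subgradient, whereas their experiments use a cheap surrogate obtained by clipping residuals. We show that both methods benefit from sharpness, at different rates. On every sharp least absolute deviation problem, the clipped method converges at rate $O(T^{-2/3})$ once its tolerance is retuned. The exponent is exact: on one $2\times3$ instance, no tolerance sequence and no nonincreasing step sizes do better. Exact selection attains $O(1/T)$ but is NP-hard. For robust low-rank recovery from Gaussian measurements, the $T^{-2/3}$ bound is dimension-free and allows any outlier fraction below $1/2$. Moving the center of the weight decay then gives linear convergence.

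## 1 Introduction

The Muon optimizer (Jordan et al., 2024) moves a weight matrix along the matrix sign of an averaged gradient. At scale it is run with decoupled weight decay, which turns each update into a Frank–Wolfe step over a norm ball (Pethick et al., 2025; Sfyraki and Wang, 2025). Most analyses assume smoothness, and without it Muon can fail even on convex objectives (Parshakova et al., 2026).

Yang, He and Li (2026), henceforth YHL, obtained non-smooth guarantees through *spatial smoothing*. Their methods RSD-WD and RTSD-WD solve a subproblem over all subgradients near the iterate, and reach error $O(T^{-1/2})$ on sharp problems. This is also the usual rate without sharpness, and their Remark 4.4 regards it as inherent to weight decay. Their recovery experiments skip the subproblem and clip the residuals instead. Standard theory gives this clipped method the same $O(T^{-1/2})$ bound, so the two appear interchangeable.

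**Our Goal and Contributions.** We ask whether sharpness really goes unused, and whether anything is lost by clipping. Table 1 summarizes the answers.

- *The Exact Rate of the Clipped Method:* Theorem 4.1 proves the rate $O(T^{-2/3})$ for every sharp least absolute deviation (LAD) problem and every truncation level. Theorem 4.2 gives a matching lower bound. To our knowledge, no rate beyond $T^{-1/2}$ was known for smoothed Frank–Wolfe on the nuclear-norm ball with a boundary solution of rank above one.
- *Separation from Exact Selection:* Proposition 4.1 shows that exact selection attains $O(1/T)$, and that computing one such selection is NP-hard.
- *Robust Low-Rank Recovery:* Theorem 5.1 improves the rate in YHL's recovery bound and removes its factor $\sqrt m$, where $m$ is the number of measurements. It also raises their admissible outlier fraction from below $0.092$ to any constant below $1/2$. Theorem 5.2 gives an efficient linearly convergent restart, which their Remark 5.3 leaves open.

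| | Selection | Work per step | Iterations for error $\varepsilon$ |
|---|---|---|---|
| YHL | exact | subproblem | $O(\varepsilon^{-2})$ |
| Argyriou et al. (2014); Yurtsever et al. (2018) | clipped | top $s$ singular pairs | $O(\varepsilon^{-2})$ |
| Theorems 4.1 and 4.2 | clipped | top $s$ singular pairs | $\Theta(\varepsilon^{-3/2})$ |
| Proposition 4.1 | exact | NP-hard subproblem | $O(\varepsilon^{-1})$ |
| Theorem 5.2 (Gaussian, rank $r$) | clipped, restarted | top singular pair | $O(r\log\frac1\varepsilon)$ |

*Table 1: Guarantees for sharp LAD problems under weight decay.*

## 2 Related Work

**Non-smooth Frank–Wolfe Methods.** Combining Frank–Wolfe with smoothing gives the rate $O(T^{-1/2})$ (Lan, 2013; Argyriou et al., 2014; Yurtsever et al., 2018). Garber (2019) treats smoothed problems with a rank-one solution under an eigengap condition, the closest precedent for the second part of Theorem 4.1. Exact selection comes from Ravi et al. (2019). Kreimeier et al. (2023) obtain $O(1/T)$ from a different non-linear subproblem, under a convexity-type condition.

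**Faster Rates for Smooth Objectives.** Open-loop step sizes accelerate Frank–Wolfe on polytopes and uniformly convex sets (Wirth et al., 2023; Pokutta, 2026). On the spectrahedron, modified methods achieve $T^{-4/3}$, $T^{-2}$ or linear rates (Garber, 2016, 2026). These results concern a fixed smooth objective, whereas our smoothness constant diverges. Our device of factoring out the optimal face was suggested by the perceptron cycling theorem (Block and Levin, 1970).

**Sharpness.** Sharpness of LAD recovery under outliers is well known. It gives linear convergence for factored subgradient methods near the solution (Li et al., 2020), projected subgradient methods (Xu et al., 2024), and restarted mirror descent (Ding and Wang, 2023). Our restart adapts the recenter-and-truncate stages of Juditsky et al. (2023); see also Roulet and d'Aspremont (2017).

## 3 Preliminaries

### 3.1 Notations and Exact Selection

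For $n_1\times n_2$ matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Given weight decay $\lambda=1/R$ and an integer $1\le s\le\min(n_1,n_2)$, we consider

$$\min_{X\in\mathcal X} f(X):=\tfrac1m\|\mathcal AX-b\|_1,\qquad \mathcal X=\{X:\|X\|_2\le R,\ \|X\|_*\le sR\},$$

where $(\mathcal AX)_i=\langle A_i,X\rangle$. On $\mathbb R^m$ we use $\langle y,z\rangle_m=\frac1m\sum_i y_iz_i$ and its norm $\|\cdot\|_m$. Write $|H|=\|\mathcal AH\|_m$, and let $D>0$ bound the diameter of $\mathcal X$ in this seminorm. Let $\mathrm{Tmsgn}_s(G)=\sum_{i\le s}u_iv_i^\top$, for any choice of top $s$ singular pairs of $G$.

Both methods start in $\mathcal X$ and, with $\gamma_t=\lambda\eta_t$ for the learning rate $\eta_t$, take the form

$$X_{t+1}=(1-\gamma_t)X_t+\gamma_tS_t. \tag{1}$$

Let $\mathcal T(X,\epsilon)$ be the convex hull of all subgradients of $f$ in the $\epsilon$-neighborhood of $X$. By YHL's Lemma 4.1, *exact selection* produces

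$$S_t\in\arg\min_{S\in\mathcal X}\ \max_{G\in\mathcal T(X_t,\epsilon_t)}\langle G,S-X_t\rangle. \tag{2}$$

### 3.2 This work: The Clipped Method

Let $y_\epsilon(X)$ be $(\mathcal AX-b)/\epsilon$ with its entries clipped to $[-1,1]$. The method run in YHL's recovery experiments is (1) with

$$S_t=-R\,\mathrm{Tmsgn}_s(G_t),\qquad G_t=\tfrac1m\textstyle\sum_i y_{\epsilon_t}(X_t)_i\,A_i. \tag{3}$$

Here $S_t$ minimizes $\langle G_t,\cdot\rangle$ over $\mathcal X$. Moreover, $G_t=\nabla f_{\epsilon_t}(X_t)$ for the Huber loss

$$f_\epsilon(X)=\max_{\|y\|_\infty\le1}\ \langle y,\mathcal AX-b\rangle_m+\tfrac\epsilon2\big(1-\|y\|_m^2\big), \tag{4}$$

whose maximizer is $y_\epsilon(X)$. The function $f_\epsilon$ is convex in $X$ and nondecreasing in $\epsilon$. It is $1$-Lipschitz in $|\cdot|$, as is $f$, and $f\le f_\epsilon\le f+\epsilon/2$. It satisfies the standard smoothness inequalities

$$\tfrac\epsilon2\|y_\epsilon(X)-y_\epsilon(Y)\|_m^2\le f_\epsilon(Y)-f_\epsilon(X)-\langle\nabla f_\epsilon(X),Y-X\rangle\le\tfrac1{2\epsilon}|Y-X|^2. \tag{5}$$

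Except in Theorem 4.2, we use YHL's step size $\gamma_t=2/(t+3)$. If $\beta_t=c_1+c_2\gamma_t^\theta$ with $c_1,c_2\ge0$ and $\theta\in[0,1]$, then $\beta_{t+1}\ge(1-\gamma_t/2)\beta_t$. Hence

$$a_t\le2\beta_t\ \text{ and }\ a_{t+1}\le(1-\gamma_t)a_t+\gamma_t\beta_t\quad\Longrightarrow\quad a_{t+1}\le2\beta_{t+1}. \tag{6}$$

**Organization.** Section 4 analyzes the two methods, Section 5 treats low-rank recovery, and Section 6 discusses limitations. The appendices prove three technical lemmas.

## 4 Main Results

We use YHL's sharpness condition, with a slack $\xi$ that accounts for dense noise.

**Assumption 4.1 (Sharpness).** There are $X^*\in\mathcal X$, $\mu>0$ and $\xi\ge0$ such that $f(X)-f(X^*)\ge\mu\|X-X^*\|_F-\xi$ for all $X\in\mathcal X$.

### 4.1 Convergence Analysis of the Clipped Method

One step changes $y_\epsilon$ by order $\gamma/\epsilon$. The classical analysis charges this in full and obtains the error $\epsilon+\gamma/\epsilon$. We show that oscillation within the face containing $X^*$ does not accumulate. Only the resulting tilt of $S_t$ out of that face accumulates, and its cost is quadratic. The error becomes $\epsilon+(\gamma/\epsilon)^2$.

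The first lemma describes this geometry.

**Lemma 4.1 (Geometry of the optimal face).** There are a compact convex set $F\subseteq\mathcal X$ with $X^*$ in its relative interior, a matrix $E$, and $\Lambda>0$, such that $d(X):=\langle E,X^*-X\rangle$ satisfies

$$\min_{P\in F}|S-P|^2\le\Lambda\, d(S)\qquad\text{for all }S\in\mathcal X.$$

If $s=1$, $\|X^*\|_*=R$, and $X^*=U\Sigma V^\top$ is a compact SVD, one may take $F=\{UMV^\top:M\succeq0,\ \operatorname{tr}M=R\}$ and $E=UV^\top$. In that case $\min_{P\in F}\|S-P\|_*^2\le12R\,d(S)$.

Let $\mathcal V=\operatorname{span}(F-X^*)$ and define

$$\bar f_\epsilon(X)=\min_{Z\in\mathcal V}f_\epsilon(X+Z),\qquad q_\epsilon=\sqrt{2(f_\epsilon-\bar f_\epsilon)/\epsilon},\qquad \Gamma_\epsilon(X)=\max_{P\in F}\langle\nabla f_\epsilon(X),X^*-P\rangle.$$

The minimum is attained because $f_\epsilon$ is a coercive function of $\mathcal AX$. The function $\bar f_\epsilon$ is convex.

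**Lemma 4.2 (A uniform error bound along the face).** There is $\nu\in(0,D]$ such that, for all $\epsilon>0$ and all $X$,

$$\Gamma_\epsilon(X)\ge\nu\min\{1,q_\epsilon(X)\}. \tag{7}$$

Both lemmas are proved in Appendix A. The key step uses a potential that switches between $f_\epsilon$ and $\bar f_\epsilon$.

**Lemma 4.3 (One-step descent).** Let $X\in\mathcal X$ satisfy (7) with some $\nu\in(0,D]$, and let $X^+=(1-\gamma)X+\gamma S$ be one step of (3). Put

$$K=D^2/\nu,\qquad u=K\gamma/\epsilon,\qquad \Phi=\max\{f_\epsilon,\ \bar f_\epsilon+2\epsilon u^2\}.$$

Then

$$\Phi(X^+)\le(1-\gamma)\Phi(X)+\gamma\Big[f_\epsilon(X^*)+2\epsilon u^2+\tfrac{\nu}{16}u^2+3u\sqrt{\Lambda d(S)}\Big].$$

*Proof.* Write $y=y_\epsilon$, $q=q_\epsilon$ and $G=\nabla f_\epsilon(X)$. For any $Y$, let $\bar Y\in Y+\mathcal V$ attain $\bar f_\epsilon(Y)$. Then $\nabla f_\epsilon(\bar Y)\perp\mathcal V$, so this gradient is a subgradient of $\bar f_\epsilon$ at $Y$. The left inequality in (5) gives

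$$\|y(Y)-y(\bar Y)\|_m\le q(Y). \tag{8}$$

Subtract the subgradient inequality for $\bar f_\epsilon$ from the right inequality in (5), and use (8). This gives

$$\tfrac\epsilon2q(X^+)^2\le\tfrac\epsilon2q(X)^2+q(X)|X^+-X|+\tfrac1{2\epsilon}|X^+-X|^2.$$

Since $|X^+-X|\le\gamma D\le\epsilon u$, we obtain $q(X^+)\le q(X)+u$.

*Case 1: $q(X^+)>2u$.* Here $\Phi(X^+)=f_\epsilon(X^+)$ and $q(X)>u$. Optimality of $S$, convexity and (7) give

$$\langle G,S-X\rangle\le-\Gamma_\epsilon(X)+\langle G,X^*-X\rangle\le-\nu\min\{1,u\}+f_\epsilon(X^*)-f_\epsilon(X).$$

Using (5) and $\gamma D^2/\epsilon=\nu u$,

$$f_\epsilon(X^+)\le(1-\gamma)f_\epsilon(X)+\gamma\big[f_\epsilon(X^*)+\nu(u/2-\min\{1,u\})\big].$$

The claim follows from $f_\epsilon\le\Phi$ and $u/2-\min\{1,u\}\le u^2/16$.

*Case 2: $q(X^+)\le2u$.* Here $\Phi(X^+)=\bar f_\epsilon(X^+)+2\epsilon u^2$. Choose $P\in F$ with $|S-P|^2\le\Lambda d(S)$, and set $\bar G=\nabla f_\epsilon(\overline{X^+})$. Since $\bar f_\epsilon(P)\le f_\epsilon(X^*)$,

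$$\begin{aligned}\bar f_\epsilon(X^+)&\le\bar f_\epsilon\big((1-\gamma)X+\gamma P\big)+\gamma\langle\bar G,S-P\rangle\\&\le(1-\gamma)\bar f_\epsilon(X)+\gamma f_\epsilon(X^*)+\gamma\langle\bar G,S-P\rangle.\end{aligned}$$

Optimality of $S$ gives $\langle G,S-P\rangle\le0$. Also $\|y(X^+)-y(X)\|_m\le u$. Therefore, by (8),

$$\langle\bar G,S-P\rangle\le\langle\bar G-G,S-P\rangle\le\big(q(X^+)+u\big)|S-P|\le3u\sqrt{\Lambda d(S)}.$$

Adding $2\epsilon u^2$ and using $\bar f_\epsilon+2\epsilon u^2\le\Phi$ completes the proof. ∎

Set $\alpha=\mu/(2\max\{1,\|E\|_F\})$, so that $\alpha d(X)\le\frac\mu2\|X-X^*\|_F$.

**Theorem 4.1 (Convergence of the clipped method).** Under Assumption 4.1, the iterates of (3) satisfy the following for all $T\ge1$, with $C$ depending only on the instance and on $c$.

1. *General solutions:* For any $c>0$, the tolerance $\epsilon_t=c\gamma_t^{2/3}$ gives
$$\|X_T-X^*\|_F\le CT^{-2/3}+2\xi/\mu.$$
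2. *Extreme points:* If $X^*$ is an extreme point of $\mathcal X$ and $c\ge3\Lambda/(2\alpha)$, the tolerance $\epsilon_t=c\gamma_t$ gives
$$\|X_T-X^*\|_F\le CT^{-1}+2\xi/\mu.$$

*Proof.* Let $\Phi_t$ and $u_t$ be the quantities of Lemma 4.3 at step $t$. Define

$$\mathcal L_t=\Phi_t(X_t)-f(X^*)-\alpha d(X_t),\qquad \Theta=4D+9\Lambda/(4\alpha).$$

Since $\Phi_t\ge f$, sharpness yields

$$\mathcal L_t\ge\tfrac\mu2\|X_t-X^*\|_F-\xi. \tag{9}$$

Both $\epsilon_t$ and $\gamma_t^2/\epsilon_t$ are nonincreasing, so $\Phi_{t+1}\le\Phi_t$. In Lemma 4.3, use

$$3u\sqrt{\Lambda d(S)}\le\alpha d(S)+9\Lambda u^2/(4\alpha).$$

The term $\alpha d(S_t)$ cancels, because $d(X_{t+1})=(1-\gamma_t)d(X_t)+\gamma_td(S_t)$. We obtain

$$\mathcal L_{t+1}\le(1-\gamma_t)\mathcal L_t+\gamma_t\big[\epsilon_t/2+(2\epsilon_t+\Theta)u_t^2\big]. \tag{10}$$

The bracket is at most $C'\gamma_t^{2/3}$. Enlarge $C'$ so that $\mathcal L_0\le2C'\gamma_0^{2/3}$. Then (6) and (9) prove the first statement.

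If $X^*$ is extreme, then $F=\{X^*\}$. Write

$$X^+=(1-\gamma)\Big(X+\tfrac\gamma{1-\gamma}(S-X^*)\Big)+\gamma X^*.$$

Convexity, (5), $\langle G,S-X^*\rangle\le0$ and $1-\gamma\ge1/3$ give

$$f_\epsilon(X^+)\le(1-\gamma)f_\epsilon(X)+\gamma f_\epsilon(X^*)+\tfrac{3\gamma^2}{2\epsilon}\Lambda d(S).$$

The last term is at most $\gamma\alpha d(S)$. With $f_{\epsilon_t}$ in place of $\Phi_t$, we get $\mathcal L_{t+1}\le(1-\gamma_t)\mathcal L_t+c\gamma_t^2/2$, and (6) and (9) apply again. ∎

**Remark 4.1 (A weaker hypothesis).** The recursion (10) holds for any $\alpha>0$. If one assumes only $f-f(X^*)\ge2\alpha d$ on $\mathcal X$, a strict complementarity condition, it still gives $f(X_T)-f(X^*)\le2\mathcal L_T=O(T^{-2/3})$.

### 4.2 A Matching Lower Bound

Take $2\times3$ matrices and $R=s=1$. Define the affine functions

$$a=X_{11}-\tfrac14,\qquad v=X_{22}-\tfrac34,\qquad z=X_{23},\qquad w=v+z,$$

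and the LAD objective

$$f(X)=\tfrac16\big(|a/2|+|v|+|w|+|X_{12}|+|X_{13}|+|X_{21}|\big). \tag{11}$$

This is a norm of $X-X^*$, where $X^*$ is diagonal with entries $\frac14,\frac34$. So Assumption 4.1 holds with $\xi=0$.

From $X_0=0$, the iterates and gradients are block diagonal, with a $1\times1$ block and a $1\times2$ block. If the two singular values of the gradient tie, we take the singular pair of either block.

**Theorem 4.2 (The exponent $2/3$ is optimal).** There is an absolute constant $c>0$ with the following property. For any tolerances $\epsilon_t>0$ and any step sizes $1\ge\gamma_0\ge\gamma_1\ge\dots\ge0$, the clipped method on (11) with $X_0=0$ satisfies

$$\|X_T-X^*\|_F\ge cT^{-2/3}\qquad\text{for every }T\ge1.$$

The two sequences may depend on $T$ and on the iterates.

*Proof.* By induction on $T$, we may assume $X_t\ne X^*$ for $t<T$. Let $h=\|X_T-X^*\|_F$. All implied constants are absolute. Here $d=-a-v$, which is nonnegative on $\mathcal X$.

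*Step 1: Three types of steps.* Let $\psi(x)$ be $x/\epsilon_t$ clipped to $[-1,1]$. The two blocks of $6G_t\neq0$ are

$$\psi(a/2)/2\qquad\text{and}\qquad\big(\psi(v)+\psi(w),\ \psi(w)\big).$$

A step has *type I* if it selects the first block. The second block has norm at least $\max\{|\psi(v)|/\sqrt2,|\psi(w)|\}$, so in this case $|v|,|w|<|a|/2$. As $d\ge0$, we get $a<0$ and $d\ge|a|/2$. Thus

$$S_t=e_1e_1^\top,\qquad |v(X_t)|\le d(X_t),\qquad |z(X_t)|\le2d(X_t). \tag{12}$$

Otherwise $S_t$ has first block $0$ and second block $(\cos\vartheta_t,\sin\vartheta_t)$, with $|\vartheta_t|\le\pi$. Then $d(S_t)=1-\cos\vartheta_t$. The step has *type II* if $|\vartheta_t|\le1/10$, and *type III* otherwise. Type III steps have $d(S_t)\ge1/250$.

At a type II step, $(\psi(v),\psi(w))$ is a negative multiple of $(\cos\vartheta_t-\sin\vartheta_t,\sin\vartheta_t)$. So $w$ is not clipped, and $|w/v|\le|\psi(w)/\psi(v)|\le2|\vartheta_t|$. Hence, at $X_t$,

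$$v<0,\qquad |w|\le2|\vartheta_t||v|,\qquad |v|\le2|z|. \tag{13}$$

Such a step also has $v(S_t)\ge1/8$, $w(S_t)\ge1/8$ and $d(S_t)\ge\vartheta_t^2/3$.

*Step 2: Every step has small weight.* Put $\Omega_t=\prod_{j=t}^{T-1}(1-\gamma_j)$ and $\omega_t=\gamma_t\Omega_{t+1}=\Omega_{t+1}-\Omega_t$. Then $\Omega_0+\sum_{t<T}\omega_t=1$. For an affine function $\phi$, write $\hat\phi_t=\Omega_t\phi(X_t)$, so that

$$\hat\phi_{t+1}=\hat\phi_t+\omega_t\phi(S_t).$$

In particular, for all $t\le T$,

$$\hat d_t\le\Omega_0+\textstyle\sum_{j<T}\omega_jd(S_j)=d(X_T)\le2h. \tag{14}$$

So the type III steps have total weight $O(h)$.

Given $t$, let $j\ge t$ be the first time that has type I, has type II, or equals $T$. By (12)–(14), $-2|\hat z_j|-2h\le\hat v_j\le2h$. Only type III steps occur between $t$ and $j$, so

$$-2|\hat z_t|-O(h)\le\hat v_t\le O(h).$$

If $t=0$ or step $t-1$ has type I, then $|\hat z_t|\le4h$, and hence $\hat v_t\ge-O(h)$. From such a time until the next type I step, only type III steps can decrease $\hat v$. Therefore $|\hat v_t|=O(h)$ for all $t$.

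Steps of types I and II change $\hat v$ by at least $\omega_t/8$ in absolute value. It follows that $\omega_t=O(h)$ for all $t$. In particular $h>0$.

*Step 3: Consecutive type II steps are frequent.* The type I steps have total weight $(X_T)_{11}\le\frac14+h$. So the steps not of type II have total weight at most $\frac14+O(h)$.

Call $t$ *regular* if $t\ge1$ and $\omega_t\le\Omega_t$. Every other step has $\Omega_{t+1}=O(h)$, so those steps have total weight $O(h)$. For regular $t$, monotonicity of the step sizes gives

$$\omega_t\le2\gamma_{t-1}\Omega_t=2\omega_{t-1}.$$

Let $J$ be the set of regular $t$ for which both $t-1$ and $t$ have type II. Then

$$\textstyle\sum_{t\in J}\omega_t\ge1-\frac14-2\cdot\frac14-O(h).$$

This is at least $1/8$ unless $h$ exceeds an absolute constant, in which case we are done.

*Step 4: Each such pair forces a tilt.* For $t\in J$ we have $\hat w_t-\hat w_{t-1}\ge\omega_{t-1}/8\ge\omega_t/16$. So some $j\in\{t-1,t\}$ has $|\hat w_j|\ge\omega_t/32$. By (13) and Step 2, $|\vartheta_j|\gtrsim\omega_t/h$. Since $\omega_j\ge\omega_t/2$, this gives $\omega_jd(S_j)\gtrsim\omega_t^3/h^2$.

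Each $j$ is used at most twice. By (14) and Hölder's inequality,

$$h\gtrsim h^{-2}\sum_{t\in J}\omega_t^3\ge h^{-2}\,8^{-3}\,T^{-2}.\qquad∎$$

**Remark 4.2 (Other truncation levels).** For $s>1$, append $s-1$ diagonal blocks of size $1\times1$, each started at $x=1$ and measured by $|3x-6|$. Measure every other new entry by its absolute value. The problem remains sharp on $\mathcal X$. The new blocks have gradient magnitude $3\psi(3)$, while the old ones have at most $\sqrt5\,\psi(3)$. So the new blocks are always selected, and the old blocks evolve as before.

### 4.3 Convergence Analysis of Exact Selection

**Proposition 4.1 (Exact selection is faster but NP-hard).**

1. Let neighborhoods be balls of a seminorm in which $\mathcal X$ has diameter $D_0$. Let $f$ be any convex function that is $L$-Lipschitz in this seminorm. Then (2) with $\epsilon_t=D_0\gamma_t$ gives $f(X_T)-f(X^*)\le8LD_0/(T+3)$.
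2. For LAD objectives and YHL's neighborhood $\{Y:\|\mathcal A(Y-X)\|_\infty\le\epsilon\}$, deciding whether $0\in\mathcal T(0,1)$ is NP-hard.

At $X=0$, YHL's subproblem minimizes a norm over $\mathcal T(0,\epsilon)$, so the second statement makes it NP-hard. On (11), the first statement and Theorem 4.2 separate the two methods.

*Proof.* The point $X_{t+1}$ lies in the neighborhood of $X_t$, so $\partial f(X_{t+1})\subseteq\mathcal T_t:=\mathcal T(X_t,\epsilon_t)$. By convexity and (2),

$$f(X_{t+1})-f(X_t)\le\gamma_t\max_{G\in\mathcal T_t}\langle G,X^*-X_t\rangle\le\gamma_t\big(f(X^*)-f(X_t)+2L\epsilon_t\big).$$

Now apply (6) with $\beta_t=2LD_0\gamma_t$.

For hardness, we reduce from deciding whether a graph with $e$ edges has a cut of size at least $k\le e$ (Garey et al., 1976). The variable is a row vector $(x,z)$, with one entry $x_i$ per vertex and a scalar $z$. The residuals are:

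- $x_i\pm2$ for each vertex, and $10z\pm2$;
- $2e-2k$ copies of $z-1$;
- $z+(x_i-x_j)/3+1/2$ for both orientations $(i,j)$ of each edge.

The unit neighborhood of $0$ is $\{\|x\|_\infty\le1,\ |z|\le1/10\}$. There the first group contributes no gradient, and an edge residual is nonpositive only if $x_i<0<x_j$. If $k^*$ is the maximum cut size, every subgradient of $mf$ in the neighborhood therefore has $z$-component at least $2(k-k^*)$. Thus $0\notin\mathcal T(0,1)$ when $k^*<k$.

Conversely, let a sign vector $x$ define a maximum cut. Since $f$ is even in $x$, the gradients of $mf$ at $(\pm x,0)$ average to $(0,2(k-k^*))$. The gradient at the origin is $(0,2k)$. Thus $0\in\mathcal T(0,1)$ when $k^*\ge k$. ∎

The proof of the first statement also covers YHL's box relaxation of $\mathcal T$. That version requires solving a convex program in up to $m$ variables at every step.

## 5 Robust Low-Rank Matrix Recovery

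We now take $s=1$ in YHL's model $b=\mathcal AX^*+e_1+e_2$. The matrix $X^*$ has rank $r$, nuclear norm $R$ and smallest nonzero singular value $\sigma_r$. The $A_i$ have i.i.d. $\mathcal N(0,1)$ entries. The outliers $e_1$ take arbitrary values on a set $\mathcal O$ that is independent of $\mathcal A$, with $|\mathcal O|\le pm$ and $p<1/2$. The dense noise satisfies $\frac2m\|e_2\|_1\le\xi$.

Put $\mu=(1-2p)/2$ and $N=n_1+n_2$. In this section $c,C,C_0,C_1$ are positive constants depending only on $p$. We use the explicit face $F$ of Lemma 4.1.

**Lemma 5.1 (Gaussian measurements).** If $m\ge CrN$, then with probability at least $1-Ce^{-cm}$:

1. $|H|\le2\|H\|_*$ for all $H$.
2. $f(X^*+H)-f(X^*)\ge\mu\|H\|_F-\xi$ whenever $\|H\|_*\le12\sqrt r\|H\|_F$. This includes all $H\in\mathcal X-X^*$.
3. Inequality (7) holds with $\nu=c\sigma_r$ whenever $X\in\mathcal X$, $\mu\|X-X^*\|_F\le6\epsilon$ and $\epsilon\ge C_0\xi$.

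The proof is in Appendix B. Both theorems below hold on this event.

**Theorem 5.1 (Dimension-free recovery).** For $C_1$ large enough, the clipped method with

$$\epsilon_t=C_1\Big(r^{1/6}R\,\big(R\gamma_t/\sigma_r\big)^{2/3}+\xi\Big)$$

satisfies, for all $T\ge1$,

$$\|X_T-X^*\|_F\le\frac{6\epsilon_T}\mu\le C\Big(r^{1/6}R\Big(\frac{R}{\sigma_rT}\Big)^{2/3}+\xi\Big).$$

If $r=1$, the tolerance $\epsilon_t=C_1R\gamma_t$ gives $\|X_T-X^*\|_F\le C(R/T+\xi)$.

*Proof.* By Lemmas 4.1 and 5.1, we may take $D=4R$, $\Lambda=48R$ and $\alpha=\mu/(2\sqrt r)$. The rank-one claim follows by substituting these values into the second part of the proof of Theorem 4.1.

In general, $K\le CR^2/\sigma_r$ and $\Theta\le C\sqrt rR$. For large $C_1$ we therefore have

$$\epsilon_t^3\ge8K^2\Theta\gamma_t^2,\qquad \epsilon_t\ge\max\{1,C_0\}\xi,\qquad \epsilon_0>2D.$$

The first inequality says $u_t^2\le\epsilon_t/(8\Theta)$. Both $\epsilon_t$ and $\gamma_t^2/\epsilon_t$ are nonincreasing.

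The claim is trivial while $\epsilon_t>2D$. Let $t_0$ be the first time, if any, with $\epsilon_{t_0}\le2D$. Then $\epsilon_{t_0}\ge\frac34\epsilon_{t_0-1}\ge D$. For $t\ge t_0$ we have $2\epsilon_t\le\Theta$, so $u_t^2\le1/16$ and the bracket in (10) is at most $\epsilon_t$. Moreover,

$$\mathcal L_{t_0}\le D+\epsilon_{t_0}/2+\epsilon_{t_0}/8\le2\epsilon_{t_0}.$$

Suppose $\mathcal L_t\le2\epsilon_t$. By (9), $\mu\|X_t-X^*\|_F\le6\epsilon_t$, so Lemma 5.1 supplies (7) at $X_t$. Then (10) and (6) give $\mathcal L_{t+1}\le2\epsilon_{t+1}$, which closes the induction. ∎

Theorem 4.2 rests on the fact that $d(S_t)\ge0$, so $d(X_t)$ can shrink only through the factor $1-\gamma_t$. Decaying toward a low-rank estimate removes this obstruction.

**Theorem 5.2 (Linear convergence by recentering).** Let $Y_0=0$ and $\Delta\ge\|X^*\|_F$, and set $\Delta_j=\max\{2^{-j}\Delta,8\xi/\mu\}$. In stage $j$, start from $X_0=Y_j$ and take $M=\lceil2^{13}r/\mu^2\rceil$ steps

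$$X_{t+1}=X_t-\gamma_t\Big(\sqrt{2r}\,\Delta_j\,\mathrm{Tmsgn}_1\big(\nabla f_\epsilon(X_t)\big)+X_t-Y_j\Big),\qquad\epsilon=\mu\Delta_j/8.$$

Let $Y_{j+1}$ be a best rank-$r$ approximation of $X_M$. Then $\|Y_j-X^*\|_F\le\Delta_j$ for every $j$.

*Proof.* Assume the claim for $j$, and put $\rho=\sqrt{2r}\Delta_j$. Stage $j$ is Frank–Wolfe on the ball $\{\|X-Y_j\|_*\le\rho\}$. This ball contains $X^*$ and has diameter at most $4\rho$ in $|\cdot|$. By (5), $a_t=f_\epsilon(X_t)-f_\epsilon(X^*)$ satisfies

$$a_{t+1}\le(1-\gamma_t)a_t+8\rho^2\gamma_t^2/\epsilon,\qquad a_0\le2\rho.$$

Then (6) gives $a_M\le16\rho^2\gamma_M/\epsilon\le\mu\Delta_j/16$. Hence $f(X_M)-f(X^*)\le\mu\Delta_j/8$.

Let $H=X_M-X^*$ and suppose $\|H\|_F>\Delta_j/4$. Then $\|H\|_*\le2\rho\le12\sqrt r\|H\|_F$. Lemma 5.1 gives $f(X_M)-f(X^*)>\mu\Delta_j/4-\xi\ge\mu\Delta_j/8$, a contradiction. Therefore

$$\|Y_{j+1}-X^*\|_F\le2\|H\|_F\le\Delta_j/2\le\Delta_{j+1}.\qquad∎$$

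**Remark 5.1 (Computational cost).** Error $\varepsilon\ge8\xi/\mu$ requires $O(r\log(\Delta/\varepsilon))$ gradients and top singular pairs. Each iterate is a sum of $O(r)$ stored rank-one terms, so the truncation costs $O(Nr^2)$ operations per stage. The scheme uses neither $\|X^*\|_*$ nor $\sigma_r$.

## 6 Discussion

Weight decay does not cancel the benefit of sharpness, and the size of that benefit depends on how the subgradient is selected. Exact selection gives $O(1/T)$. The clipped method has worst-case rate $\Theta(T^{-2/3})$, which it attains when its tolerance decays like $t^{-2/3}$ in place of $t^{-1/2}$.

The results have limits. The constant in Theorem 4.1 involves a Hoffman constant, which we control only for Gaussian measurements. The lower bound uses a designed operator and nonincreasing step sizes, so typical Gaussian instances or non-monotone schedules may converge faster. We report no numerical experiments. Finally, Lemma 4.2 uses the polyhedral structure of LAD, and we do not know whether smoothing beats $T^{-1/2}$ for every sharp convex function.

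## Appendix A: Technical Lemmas for Subsection 4.1

### A.1 Proof of Lemma 4.1

Scale so that $R=1$, and rotate so that $X^*$ is diagonal with nonnegative, nonincreasing entries. Write $\mathcal K_j=\{Y:\|Y\|_2\le1,\ \|Y\|_*\le j\}$.

*Step 1: Rounding to a positive semidefinite block.* Let $Y\in\mathcal K_j$, let $\ell\ge j$, and put $\delta=j-\sum_{i\le\ell}Y_{ii}\in[0,2j]$. We claim that some $\ell\times\ell$ matrix $M$ satisfies

$$0\preceq M\preceq I,\qquad\operatorname{tr}M=j,\qquad\|Y-\operatorname{diag}(M,0)\|_*\le2\sqrt{j\delta}+\delta\le\sqrt{12j\delta}. \tag{15}$$

Take an SVD $Y=\sum_i\tau_iu_iv_i^\top$. Let $u_i',v_i'$ be the first $\ell$ entries of $u_i,v_i$. Set $c_i=(u_i'+v_i')/2$ and $M_0=\sum_i\tau_ic_ic_i^\top$.

The matrix with columns $c_i$ has spectral norm at most $1$, so $0\preceq M_0\preceq I$. Since $\langle u_i',v_i'\rangle\le\|c_i\|^2\le1$, we have $j-\delta\le\operatorname{tr}M_0\le j$. After padding $c_i$ with zeros,

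$$\|u_i-c_i\|^2+\|v_i-c_i\|^2=2-2\|c_i\|^2.$$

By Cauchy–Schwarz,

$$\|Y-\operatorname{diag}(M_0,0)\|_*\le\sum_i\tau_i\big(\|u_i-c_i\|+\|v_i-c_i\|\big)\le2\sum_i\tau_i\sqrt{1-\|c_i\|^2}\le2\sqrt{j\delta}.$$

Raising the eigenvalues of $M_0$ by a total of at most $\delta$, without exceeding $1$, gives (15). The case $j=1$, $\ell=\operatorname{rank}X^*$ proves the statement for the nuclear-norm ball.

*Step 2: The general case.* Write $X^*=\operatorname{diag}(I_k,\Sigma,0)$ with $0\prec\Sigma\prec I_\ell$, and let $j=s-k$. For $S\in\mathcal K_s$, put $d_1=k-\sum_{i\le k}S_{ii}\ge0$. Let $S'$ be $S$ with its first $k$ rows and columns deleted.

The rows and columns of $S$ have norm at most $1$, so $\|S-\operatorname{diag}(I_k,S')\|_F^2\le4d_1$. Zeroing the off-diagonal blocks does not increase the nuclear norm, so $\|S'\|_*\le j+d_1$. Scaling $S'$ down if necessary gives $Y\in\mathcal K_j$ with $\|Y-S'\|_*\le d_1$.

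If $\operatorname{tr}\Sigma<j$, take $F=\{\operatorname{diag}(I_k,Y):Y\in\mathcal K_j\}$ and $d=d_1$.

If $\operatorname{tr}\Sigma=j$, put $d_2=s-\sum_{i\le k+\ell}S_{ii}\ge0$ and take

$$F=\{\operatorname{diag}(I_k,M,0):0\preceq M\preceq I,\ \operatorname{tr}M=j\},\qquad d=d_1+d_2.$$

Here $\sum_{i\le\ell}S'_{ii}=j-d_2+d_1$, so (15) applies to $Y$ with $\delta\le d_2$.

In both cases $X^*$ is in the relative interior of $F$, and $d$ is affine with $d(X^*)=0$. Since $d$ is bounded on $\mathcal X$, the distance from $S$ to $F$ is $O(\sqrt{d(S)})$ in any seminorm. ∎

### A.2 Proof of Lemma 4.2

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal A\mathcal V$, and let $y=y_\epsilon(X)$. The set $\mathcal A(X^*-F)$ contains a ball of some radius $\rho>0$ about the origin of $\mathcal A\mathcal V$. Hence $\Gamma_\epsilon(X)\ge\rho\|\Pi y\|_m$.

Let $Q$ be the smallest face of the cube $[-1,1]^m$ that contains $y$. If $Q\cap\ker\Pi=\emptyset$, compactness gives $\|\Pi y\|_m\ge c_Q>0$.

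Otherwise, Hoffman's (1952) bound gives $y'\in Q\cap\ker\Pi$ with $\|y-y'\|_m\le C_Q\|\Pi y\|_m$, where $C_Q$ depends only on $Q$ and $\Pi$. Let $\phi$ be the function maximized in (4). Replacing $X$ by $X+Z$ with $Z\in\mathcal V$ leaves $\phi(y')$ unchanged, so $\bar f_\epsilon(X)\ge\phi(y')$.

The vectors $y$ and $y'$ differ only where $|y_i|<1$, and there $(\mathcal AX-b)_i=\epsilon y_i$. Therefore

$$\phi(y')=f_\epsilon(X)-\tfrac\epsilon2\|y-y'\|_m^2,$$

which gives $q_\epsilon(X)\le C_Q\|\Pi y\|_m$. The cube has finitely many faces, and none of these constants depends on $\epsilon$ or $X$. ∎

## Appendix B: Proof of Lemma 5.1

We use Gaussian concentration, symmetrization, the contraction principle and Chevet's inequality, all in Ledoux and Talagrand (1991).

*First statement.* Chevet's inequality bounds the expectation of $\sup_{\|H\|_*\le1}|H|$ by $1+\sqrt{2N/m}$. This supremum is $m^{-1/2}$-Lipschitz in the Gaussian entries. For $m\ge8N$, it exceeds $2$ with probability at most $e^{-m/8}$.

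*A uniform deviation bound.* Let $\mathcal H=\{H:\|H\|_F\le1,\ \|H\|_*\le12\sqrt r\}$. For a fixed index set $I$ and a $1$-Lipschitz function $\chi$, consider

$$W=\sup_{H\in\mathcal H}\Big|\frac1m\sum_{i\in I}\big(\chi(\langle A_i,H\rangle)-\mathbb E\chi(\langle A_i,H\rangle)\big)\Big|.$$

Symmetrization and contraction give

$$\mathbb EW\le48\sqrt r\;\mathbb E\Big\|\frac1m\sum_{i\in I}A_i\Big\|_2\le48\sqrt{2rN/m}.$$

Also, $W$ is $m^{-1/2}$-Lipschitz. So for any fixed $\delta>0$, we have $W\le\delta$ with probability at least $1-e^{-m\delta^2/8}$ once $m\gtrsim rN/\delta^2$. We condition on $\mathcal O$ and apply this four times, with $\delta$ and the Lipschitz constants depending only on $p$.

*Second statement.* The triangle inequality gives

$$f(X^*+H)-f(X^*)\ge\frac1m\sum_{i\notin\mathcal O}|\langle A_i,H\rangle|-\frac1m\sum_{i\in\mathcal O}|\langle A_i,H\rangle|-\xi.$$

Apply the deviation bound to both sums, at $H/\|H\|_F$. The right side is at least

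$$\big((1-2p)\sqrt{2/\pi}-2\delta\big)\|H\|_F-\xi\ge\mu\|H\|_F-\xi.$$

For $H\in\mathcal X-X^*$, let $H_0$ be its projection onto the tangent space of the rank-$r$ matrices at $X^*$. YHL's Lemma 5.1 states that $\|H-H_0\|_*\le\|H_0\|_*$. Since $\operatorname{rank}H_0\le2r$, we get $\|H\|_*\le\sqrt{8r}\|H\|_F$.

*Third statement.* Let $g\sim\mathcal N(0,1)$, $\chi_1(x)=(\mu/24-|x|)_+$ and $\theta=\mathbb E\chi_1(g)/12$. With $H=X-X^*$, the matrix $\mu H/(6\epsilon)$ lies in $\mathcal H$. Moreover, $\mathbb E\chi_1(\sigma g)\ge12\theta$ for $0\le\sigma\le1$.

The deviation bound on $\mathcal O^c$ shows that at least $3\theta m$ indices outside $\mathcal O$ have $|\langle A_i,H\rangle|\le\epsilon/4$. With $C_0=2/\theta$, at most $2m\xi/\epsilon\le\theta m$ indices have $|e_{2,i}|>\epsilon/4$. So at least $2\theta m$ residuals of $X$ lie in $[-\epsilon/2,\epsilon/2]$.

Choose $a\in(0,1)$ and a Lipschitz function $\chi_2\ge0$ that equals $1$ when $|x|\notin[a,1/a]$ and satisfies $\mathbb E\chi_2(g)\le\theta/2$. Every $Z\in\mathcal V$ with $\|Z\|_F=1$ lies in $\mathcal H$. Hence at most $\theta m$ indices have $|\langle A_i,Z\rangle|\notin[a,1/a]$.

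Consequently, for $0\le\tau\le a\epsilon/2$, at least $\theta m$ residuals of $X+\tau Z$ remain unclipped and change at speed at least $a$. Let $\zeta$ be the Frobenius norm of the projection of $\nabla f_\epsilon(X)$ onto $\mathcal V$. For all $\tau\ge0$,

$$\frac{d}{d\tau}f_\epsilon(X+\tau Z)\ge-\zeta+\theta a^2\min\{\tau/\epsilon,\ a/2\}.$$

If $\zeta<\theta a^3/2$, integration gives $f_\epsilon(X)-\bar f_\epsilon(X)\le\zeta^2\epsilon/(2\theta a^2)$, that is, $\zeta\ge a\sqrt\theta\,q_\epsilon(X)$. So in every case $\zeta\ge c\min\{1,q_\epsilon(X)\}$, with $c=\theta a^3/2$.

Finally, $F$ contains $X^*+Z$ for all $Z\in\mathcal V$ with $\|Z\|_F\le\sigma_r$. Thus $\Gamma_\epsilon(X)\ge\sigma_r\zeta$. ∎
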